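# AVOIDANCE OF TRAPS IN DISTRIBUTED STOCHASTIC APPROXIMATION WITH LOCAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** A network runs a stochastic approximation on the intersection of the agents' compact convex sets, following the $k$th sample by $m_k$ rounds of averaging and local projection. We determine how many rounds are needed to rule out convergence to hyperbolic unstable equilibria. The setting has stepsizes $a_k=k^{-\gamma}$ with $\frac12<\gamma<1$, nondecreasing $m_k$, Lipschitz drifts, nondegenerate noise with bounded fourth moments, and sets obeying a Hölder error bound with exponent $\theta$. Such equilibria are almost surely avoided in every instance if and only if
$$\sup_k\, m_k\,a_k^{\eta}\,(\log k)^{1+\eta}=\infty,\qquad \eta=2/\theta-2 .$$
In particular, one round suffices when the intersection has an interior point. For each $\theta<1$ we also construct a non-gradient instance in which the one-round scheme converges to an unstable equilibrium with positive probability, for almost every small constant perturbation of the drift.

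**Key words** distributed algorithms; stochastic approximation; projection; avoidance of traps; error bounds

## 1 Introduction

The classical theory of stochastic approximation (SA for short) has two parts. The o.d.e. method identifies the candidate limits, and the theorems on *avoidance of traps*, beginning with Pemantle [16] and Brandière and Duflo [4], discard the unstable ones. In optimization, the second part is what separates local minima from saddle points.

Shah and Borkar [20] considered SA with a general drift, constrained to an intersection of convex sets, each known to one agent only. They proposed computing the projection on a faster time scale and suggested that its exactness is crucial. This raises the question of how accurate the fast computation must be for the network to select its limits as a centralized scheme would.

We answer this for hyperbolic unstable equilibria and the basic fast computation, the projected consensus iteration of Nedić, Ozdaglar and Parrilo [15]. Local projections leave the iterates slightly infeasible. This vanishing error can make an unstable equilibrium attracting, even when the drift is affine, the feasible set is smooth nearby, and the noise excites every direction.

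**Relevant literature :** Raimond and Tarrès [18] give recent results on traps for unconstrained smooth drifts. For centralized nonsmooth or constrained optimization, saddle avoidance is proved in [1], [7], [17] using active manifolds. Swenson et al. [21] treat unconstrained distributed gradient descent. Bianchi and Jakubowicz [2] prove convergence to KKT points when all agents project onto the same set. Subgradient methods can be attracted to nonminimizing points of irregular objectives [13], [14], whereas our traps come from the way the constraints are divided among the agents. We know of no published result, positive or negative, on traps under local projections.

**Contributions :** Under Assumptions 1 and 2 below, we prove the following.

1. The condition in the abstract is sufficient (Theorem 2). The drift need not be a gradient, and differentiability is required at one point only. For gradient drifts and $m_k\ge ca_k^{-\eta}$, this gives convergence to a strict local minimum after almost every linear perturbation (Corollary 6).
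2. The condition is necessary, including its logarithm (Theorem 8). When it fails, two agents in $\mathbb R^3$ with small nondegenerate noise and a suitable start converge to a strict saddle with probability close to one.
3. For non-gradient drifts and $m_k=1$, the failure can persist under almost every small constant perturbation, for any $\theta<1$ (Theorem 9).

Section 2 describes the scheme. Section 3 proves avoidance and Section 4 constructs the traps. Two proofs are deferred to the Appendix.

### 1.1 Notation

We write $|x|$ and $x\cdot x'$ for the Euclidean norm and inner product on $\mathbb R^d$. The projections onto $\mathcal X_i$ and $\mathcal X=\bigcap_{i=1}^N\mathcal X_i$ are $P^i$ and $P$. For a stacked vector $y=(y^1,\dots,y^N)$, put
$$\langle y\rangle=\frac1N\sum_iy^i,\qquad \|y\|^2=\frac1N\sum_i|y^i|^2 .$$
We identify $x\in\mathbb R^d$ with $(x,\dots,x)$, so that $\|y-x\|^2=\|y-\langle y\rangle\|^2+|\langle y\rangle-x|^2$. The distance from $y$ to $\mathcal X$ is then $\delta(y)=\|y-P\langle y\rangle\|$. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

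## 2 Background

### 2.1 Set-up

Agent $i$ has a set $\mathcal X_i$ and a drift $h^i:\mathbb R^d\to\mathbb R^d$. Let $H=\frac1N\sum_ih^i$ and $h(y)=(h^1(y^1),\dots,h^N(y^N))$. The agents communicate through a matrix $Q=[[q_{ij}]]$.

**Assumption 1 :**

i) [*Convexity*] The $\mathcal X_i$ are compact and convex, and $\mathcal X\neq\emptyset$.

ii) [*Mixing*] $Q$ is doubly stochastic and $Q-\mathbf 1\mathbf 1^T/N$ has spectral norm less than one.

iii) [*$\theta$-regularity*] For some $\theta\in(0,1]$ and all $x$ in the convex hull of $\bigcup_i\mathcal X_i$,
$$\operatorname{dist}(x,\mathcal X)\le C\max_i\operatorname{dist}(x,\mathcal X_i)^\theta .$$

Condition (iii) holds with $\theta=1$ if $N=1$, or if $\mathcal X$ has an interior point [10], as assumed in [20]. For semialgebraic sets it holds with some $\theta>0$ by the Łojasiewicz inequality; see [3]. Throughout, $\eta=2/\theta-2$.

### 2.2 The algorithm

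> **Algorithm 1.** Start at a time $k_0\ge2$ with $y^i_{k_0}\in\mathcal X_i$. For $k\ge k_0$, each agent $i$ does the following.
>
> a: [**Slow step**] $u^i\leftarrow y_k^i+a_k\big(h^i(y_k^i)+M_{k+1}^i\big)$.
>
> b: [**Fast steps**] Repeat $m_k$ times: $u^i\leftarrow P^i\big(\sum_jq_{ij}u^j\big)$.
>
> c: $y_{k+1}^i\leftarrow u^i$.

Writing $T$ for one round of step b, we have
$$y_{k+1}=T^{m_k}\big(y_k+a_k(h(y_k)+M_{k+1})\big).\tag{1}$$
For $N=1$ this is classical projected SA. Put $\xi_k=\langle M_k\rangle$.

**Assumption 2 :**

i) Each $h^i$ is Lipschitz.

ii) $\{M_k\}$ is a martingale difference sequence for a filtration $\{\mathcal F_k\}$ to which $\{y_k\}$ is adapted. For some $\sigma>0$ and all unit vectors $e$,
$$\mathbb E[\|M_{k+1}\|^4\mid\mathcal F_k]\le C,\qquad \mathbb E[(\xi_{k+1}\cdot e)^2\mid\mathcal F_k]\ge\sigma^2 .$$

iii) $a_k=k^{-\gamma}$ with $\frac12<\gamma<1$, and $\{m_k\}$ is a deterministic nondecreasing sequence of positive integers.

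*Remark.* We use (1) because the recursions in the arXiv version of [20] give the projection error the same gain as the drift, which does not enforce feasibility. For example, take $N=1$, $\mathcal X=[0,1]$, $h\equiv2$ and no noise. Their first scheme becomes $y_{k+1}=y_k+a_k(z_k-y_k+2)$ with $z_k\in[0,1]$, so $\liminf y_k\ge2$. No result of [20] is used below.

### 2.3 Projected dynamical systems

The dynamics associated with the problem is $\dot x\in H(x)-N_{\mathcal X}(x)$, where $N_{\mathcal X}$ is the normal cone. Its equilibria $x^*$ correspond, through $z^*=x^*+H(x^*)$ and $x^*=Pz^*$, to the zeros of Robinson's normal map
$$\Phi(z)=H(Pz)+Pz-z .$$

Suppose $P$ and $H\circ P$ are differentiable at $z$. Then $J=P'(z)$ is symmetric and $0\le J\le I$ (see the Appendix). Let $L$ be its range, $\Pi_L$ the orthogonal projection onto $L$, and $J^{-1}$ its inverse on $L$. Define
$$B(z)=\Pi_L\,\Phi'(z)\,J^{-1}:L\to L .$$

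**Definition 1.** An equilibrium is *hyperbolic* if $B(z^*)$ exists and has no eigenvalue on the imaginary axis. It is *hyperbolic unstable* if, in addition, some eigenvalue has positive real part.

At an interior equilibrium, $B=H'(x^*)$. If $H$ is smooth and presses against a smooth piece of boundary, $B$ is the Jacobian of the induced flow on that piece. Corollary 6 shows that hyperbolicity is generic without any such smoothness.

To conclude this section, here is a heuristic for the threshold. The drift pushes outward by about $a_k$ per step, while $m_k$ rounds at distance $\delta$ may restore only $m_k\delta^{1+\eta}$. The iterates then hover at distance $(a_k/m_k)^{1/(1+\eta)}$ from $\mathcal X$, where they can meet wells of that depth. The noise acts as a temperature $a_k$. As in simulated annealing [11], escape depends on how the ratio of depth to temperature compares with $\log k$.

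## 3 Non-convergence proof

Our main result is:

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\sup_k\,m_k\,a_k^\eta\,(\log k)^{1+\eta}=\infty.\tag{2}$$
*Then $\mathbb P(y_k\to x^*)=0$ for every hyperbolic unstable equilibrium $x^*$, every $k_0$ and every initial condition.*

For $\theta=1$, condition (2) always holds.

*Outline of the analysis:*

a) *Feasibility :* The rounds dissipate enough energy to absorb the errors caused by infeasibility.

b) *Instability :* An indefinite Lyapunov function decreases on average, except in a small core around $x^*$. It is a Moreau envelope, a device used for minimization in [6], here made to serve as a Chetaev function for a non-gradient drift.

c) *Escape :* An exponential barrier, as in Hopf's lemma, bounds from below the probability of leaving the core on the unstable side.

**Lemma 3.** *There is $c_0>0$ such that, for all stacked $u$, all $w\in\mathcal X$ and all $m\ge1$,*
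$$\|T^mu-w\|^2+c_0\,m\,\delta(T^mu)^{2+\eta}\le\|u-w\|^2 .$$

*Proof.* Assumption 1(ii) and the projection inequality give
$$\|Tu-w\|^2\le\|u-w\|^2-c\|u-\langle u\rangle\|^2-\|Tu-Qu\|^2 .$$
Moreover,
$$\|Tu-\langle Tu\rangle\|\le\|Tu-\langle u\rangle\|\le\|Tu-Qu\|+\|u-\langle u\rangle\| .$$
Since $(Tu)^i\in\mathcal X_i$, regularity and compactness give $\delta(Tu)\le C\|Tu-\langle Tu\rangle\|^\theta$. This proves the case $m=1$. That case implies $\delta(Tu)\le\delta(u)$, and iteration gives the result. ∎

For $k>k_0$ and $w\in\mathcal X$, let $x_k=P\langle y_k\rangle$, $\delta_k=\delta(y_k)$, and
$$D_k(w)=\|y_k-w\|^2+c_0m_{k-1}\delta_k^{2+\eta},\qquad b_k=\delta_k+c_0m_{k-1}\delta_k^{2+\eta},$$
$$e_k=a_k+(a_k/m_{k-1})^{1/(1+\eta)} .$$
The sequence $e_k$ decreases to zero. The $b_k$ are bounded by a constant: apply Lemma 3 to the rounds after the first, which start in a compact set. Also, for a constant $C_0$,
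$$|x_k-w|^2\le D_k(w)\le2|x_k-w|^2+C_0b_k.\tag{3}$$

**Lemma 4.** *For each $G>0$ there is $C_G$ such that, whenever $Ga_k\le\frac12$, for all $w\in\mathcal X$,*
$$D_{k+1}(w)\le D_k(w)+2a_k(H(x_k)+\xi_{k+1})\cdot(x_k-w)-Ga_kb_k+C_Ga_ke_k(1+\|M_{k+1}\|^2).$$

*Proof.* By Lemma 3, $D_{k+1}(w)\le\|y_k-w+a_k(h(y_k)+M_{k+1})\|^2$. Expand the square. The quadratic term is at most $Ca_k^2(1+\|M_{k+1}\|^2)$. Replacing $y_k$ by $x_k$ in the cross term costs at most $Ca_k(1+\|M_{k+1}\|)\delta_k$. Next,
$$Ga_kb_k\le Ga_k\delta_k+\tfrac12c_0m_{k-1}\delta_k^{2+\eta},$$
and Young's inequality gives
$$(C+G)a_k(1+\|M_{k+1}\|)\delta_k\le\tfrac12c_0m_{k-1}\delta_k^{2+\eta}+C_Ga_ke_k(1+\|M_{k+1}\|)^{\frac{2+\eta}{1+\eta}} .$$
The last exponent is at most $2$. Adding these estimates proves the lemma. ∎

Translate so that $x^*=0$, and put $\nu=H(0)$. Then $\nu\cdot x\le0$ on $\mathcal X$. The following lemma is proved in the Appendix.

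**Lemma 5.** *There are a symmetric matrix $\Sigma$ and numbers $\lambda,\varepsilon_0,c>0$ such that*
$$U(w)=-\nu\cdot w+\tfrac12w\cdot\Sigma w,\qquad \pi(x)=\arg\min_{w\in\mathcal X}\Big\{U(w)+\frac{|x-w|^2}{2\lambda}\Big\}$$
*have the following properties.*

*(i) $\pi$ is $2$-Lipschitz and $\pi(0)=0$.*

*(ii) $H(x)\cdot(x-\pi(x))\le-c|x|^2$ for $x\in\mathcal X$ with $|x|\le\varepsilon_0$.*

*(iii) For every small $r>0$, some $z\in\mathcal X$ has $|z|\le r$ and $U(z)\le-cr^2$.*

**Proof of Theorem 2 :** Define
$$W_k=\min_{w\in\mathcal X}\Big\{U(w)+\frac{D_k(w)}{2\lambda}\Big\},\qquad\rho_k=|x_k|^2+b_k .$$
The minimizer is $w_k=\pi(\langle y_k\rangle)$. It satisfies $|w_k-\pi(x_k)|\le2\delta_k$ and $|w_k|^2\le C\rho_k$. Testing with $w=0$ for the upper bound, and using $U(w_k)\ge-C|w_k|^2$ for the lower bound, we get
$$|W_k|\le C_1\rho_k.\tag{4}$$

*Choice of constants.* Put $Y^*=\operatorname{arsinh}C_1$ and $\ell=\max\{1/(2\lambda),\sinh(Y^*+1)\}$. For small $r$, Lemma 5(iii) supplies a target $z\in\mathcal X$ with $|z|\le Cr$ and $U(z)\le-2\ell r^2$. Let $V_k=D_k(z)/r^2$. There are constants $A,C_2$, independent of $r$, such that
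$$\begin{aligned}\rho_k<r^2&\ \Longrightarrow\ V_k\le A,\\ V_k\le1&\ \Longrightarrow\ W_k\le-\ell r^2,\\ V_k\le A+1&\ \Longrightarrow\ 2H(x_k)\cdot(x_k-z)\le C_2r^2.\end{aligned}\tag{5}$$
The first line follows from (3), and the second from testing with $w=z$. For the third, use $|x_k|\le Cr$, the Lipschitz property of $H$, $\nu\cdot x_k\le0$, and $-\nu\cdot z=U(z)-\frac12z\cdot\Sigma z\le Cr^2$.

Fix $G\ge2C_0(C_2+2)+4\max_{\mathcal X}|H|+1$. Take a large constant $K$, then a large integer $n$, and set
$$r^2=Ke_n,\qquad \tau=2n\wedge\inf\{k\ge n:|x_k|>\varepsilon_0\}.$$
Durations will be measured on the clock $t_k=\sum_{j<k}a_j$.

*Outside the core.* Suppose $n\le k<\tau$ and $\rho_k\ge r^2$. Apply Lemma 4 with $w=w_k$, followed by Lemma 5(ii). The choice of $G$ absorbs the difference between $w_k$ and $\pi(x_k)$. For large $K$, the mean of the last term in Lemma 4 is absorbed too. Thus
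$$W_{k+1}\le W_k-ca_k\rho_k+\zeta_{k+1},\qquad\mathbb E[\zeta_{k+1}\mid\mathcal F_k]=0,\qquad\mathbb E[\zeta_{k+1}^2\mid\mathcal F_k]\le Ca_k^2\rho_k .$$

The increasing function $\psi=\operatorname{arsinh}$ satisfies $|\psi'(w+s)-\psi'(w)|\le|s|\psi'(w)$, and hence
$$\psi(w+s)\le\psi(w)+\psi'(w)(s+s^2/2).$$
Let $Y_k=\psi(W_k/r^2)$. Since $\rho_k$ is bounded and $a_k/r^2\le1/K$, (4) gives, for large $K$,
$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-\frac{a_k\rho_k}{\sqrt{r^4+W_k^2}}\Big(c-\frac CK\Big)\le Y_k-c'a_k.\tag{6}$$
We always have $|Y_k|\le C\log n$, and $|Y_k|\le Y^*$ in the core $\{\rho_k<r^2\}$.

Call a *run* the evolution from a stopping time until the core is reached or time $\tau$ occurs. Optional stopping in (6) gives two facts, conditionally on the past.

(I) A run has expected duration at most $C\log n$.

(II) A run starting with $Y_k\le-Y^*-1$ ends at $\tau$ with probability $p\ge1/(C\log n)$. Indeed, $-Y^*-1\ge-Y^*-pC\log n$.

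*Leaving the core.* Suppose $n\le k<\tau$ and $1<V_k<A+1$. Lemma 4 and (5) give $D_{k+1}(z)-D_k(z)\le a_k(\Theta-Gb_k)$, where
$$\Theta=2\xi_{k+1}\cdot(x_k-z)+C_2r^2+C_Ge_k(1+\|M_{k+1}\|^2).$$
For large $K$, $\mathbb E[\Theta\mid\mathcal F_k]\le(C_2+1)r^2$.

*Claim :* There is a constant $\Lambda\ge1$ such that, for large $n$ and all $\mu\in[\Lambda/2,\Lambda]$,
$$\mathbb E[e^{-\mu(\Theta-Gb_k)}\mid\mathcal F_k]\ge1+\mu r^2\ge e^{\mu r^2/2}.$$

If $|x_k-z|<r/2$, then (3) and $V_k>1$ give $Gb_k\ge(C_2+2)r^2$, and Jensen's inequality proves the claim.

Suppose instead that $|x_k-z|\ge r/2$. By Assumption 2(ii) and the Paley–Zygmund and Markov inequalities, there is a constant $p_0>0$ such that
$$|\xi_{k+1}\cdot(x_k-z)|\ge\sigma r/4\quad\text{and}\quad\|M_{k+1}\|\le C$$
with conditional probability at least $p_0$. On this event $\sigma r/4\le|\Theta|\le Cr$, once $n$ is large. Since $e^{-s}\ge1-s+\frac13s^2\mathbf 1_{\{|s|\le1\}}$,
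$$\mathbb E[e^{-\mu\Theta}\mid\mathcal F_k]\ge1-\mu(C_2+1)r^2+p_0\mu^2\sigma^2r^2/48 .$$
A large $\Lambda$ proves the claim.

Let $\omega=\exp(-\Lambda r^2/a_n)\le\frac12$. Starting in the core at a stopping time $j<\tau$, consider
$$\omega^{\,V_k+(t_k-t_j)/2}.$$
Stop when $V_k\le1$, when $k=\tau$, or when the exponent is at least $A+1$. Call this a *trial*, and call the first two outcomes successes. Since $a_k/a_n\in[\frac12,1]$, the claim with $\mu=\Lambda a_k/a_n$ shows that the stopped process is a submartingale. It starts at or above $\omega^A$ and is bounded by $1$. Therefore
$$\mathbb P(\text{success}\mid\mathcal F_j)\ge\omega^A-\omega^{A+1}\ge\tfrac12e^{-Ce_n/a_n}.\tag{7}$$
A trial has bounded duration. By (5), a success before $\tau$ leaves $Y_k\le-Y^*-1$.

*Conclusion.* After an initial run from time $n$, alternate trials and runs. By (I), each pair has conditional expected duration at most $C\log n$. By (II) and (7), it ends at $\tau$ with conditional probability at least $e^{-Ce_n/a_n}/(C\log n)$. Hence
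$$\mathbb E[t_\tau-t_n]\le C(\log n)^2e^{Ce_n/a_n}.$$
Since $t_{2n}-t_n\ge n^{1-\gamma}/2$, Markov's inequality yields
$$\mathbb P\big(|x_k|\le\varepsilon_0\text{ for all }n\le k\le2n\big)\le Cn^{\gamma-1}(\log n)^2e^{Ce_n/a_n}.\tag{8}$$
Condition (2) says that $e_n/(a_n\log n)\to0$ along a subsequence. Along it, the right side of (8) tends to zero. If $y_k\to0$, the event in (8) occurs for all large $n$, so Fatou's lemma finishes the proof. ∎

The following consequence is proved in the Appendix.

**Corollary 6.** *Let Assumptions 1 and 2 hold.*

*(i) For almost every $(v,\mu)\in\mathbb R^d\times\mathbb R$, the drift $H(x)+v+\mu x$ has finitely many equilibria, all hyperbolic.*

*(ii) Let $f^1,\dots,f^N$ have Lipschitz gradients, and suppose $m_k\ge ca_k^{-\eta}$. For almost every $v$, the iterates with $h^i=-\nabla f^i+v$ converge almost surely to a common strict local minimizer of $\frac1N\sum_if^i(x)-v\cdot x$ on $\mathcal X$.*

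## 4 Traps

Both constructions have $N=2$, $q_{ij}=\frac12$ and a common affine drift $H$. The average $z_k=\langle y_k\rangle$ then obeys
$$z_{k+1}=S^{m_k}\big(z_k+a_k(H(z_k)+\xi_{k+1})\big),\qquad S=\tfrac12(P^1+P^2).$$
By Theorem 2 with $N=1$, exact projection avoids both traps almost surely. In this section $t$ denotes a coordinate.

**Lemma 7.** *Suppose $\mathbb E[e^{\lambda\zeta_{k+1}}\mid\mathcal F_k]\le e^{\lambda^2a_k\vartheta_k/2}$ for all $\lambda>0$ and $k\ge n$, with $\vartheta_k$ deterministic and nonincreasing. Given $\mathcal F_n$, with probability at least $1-\sum_{i\ge n}e^{-2\varepsilon^2/\vartheta_i}$,*
$$\sum_{k=i}^{j-1}(\zeta_{k+1}-\varepsilon a_k)\le\varepsilon\qquad\text{for all }j>i\ge n .$$

*Proof.* For fixed $i$, the exponential of $2\varepsilon/\vartheta_i$ times the sum is a supermartingale. Apply the maximal inequality and sum over $i$. ∎

### A. A strict saddle

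Fix $\theta\in(0,1)$, so that $\eta>0$. With coordinates $(s,t,v)$, define
$$g(s,t)=\max_{\alpha\in\mathbb R}|\alpha|^\eta(2\alpha s-\alpha^2-t),$$
$$\mathcal X_1=\{v\ge g(s,t)\}\cap[-1,1]^3,\qquad\mathcal X_2=\{v=0\}\cap[-1,1]^3 .$$
Let $H=-\nabla(t-2s^2)=(4s,-1,0)$. Let the $M_k^i$ be independent and uniform on $[-\bar\sigma,\bar\sigma]^3$.

**Theorem 8.** *These sets are $\theta$-regular, and $0$ is a hyperbolic unstable equilibrium. Suppose $a_k,m_k$ satisfy Assumption 2(iii) and (2) fails. If $\bar\sigma>0$ is small enough, then for every large $k_0$ there is an initial condition from which $\mathbb P(y_k\to0)\ge1-4/k_0$.*

*Proof.* *Geometry.* The function $g$ is convex, nonnegative and even in $s$. Put $\varrho=(s^2-t)^+$. If $\varrho=0$ then $g=0$. Otherwise, choosing $\alpha$ at distance $\sqrt{\varrho/2}$ from $s$, away from zero, gives $g\ge(\varrho/2)^{1/\theta}$. Thus
$$\mathcal X=\{t\ge s^2,\ v=0\}\cap[-1,1]^3 .$$
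For $z$ in the cube, $\operatorname{dist}(z,\mathcal X)\le\varrho+|v|$ and $|v|=\operatorname{dist}(z,\mathcal X_2)$. Since $g$ is locally Lipschitz, also $g(s,t)\le|v|+C\operatorname{dist}(z,\mathcal X_1)$. This proves $\theta$-regularity.

The map $P$ is smooth near $z^*=(0,-1,0)$, with $J=\operatorname{diag}(\frac13,0,0)$. So $L$ is the $s$-axis and $B=4-2=2$.

*One round.* Let $z=(s,t,v)$ satisfy $|z|\le1$, $t<0$ and $s^2\le|t|$. Then $P^1z=(s',t',v')$ is the projection onto the epigraph of $g$, and
$$Sz=\tfrac12(s+s',\,t+t',\,v'),\qquad v'\ge0 .$$
The vector $(s-s',t-t')$ is $v'-v$ times a convex combination of the vectors $|\alpha|^\eta(2\alpha,-1)$, with $\alpha$ a maximizer in $g(s',t')$. Here $0\le v'-v\le g(s,t)+v^-$. In particular $t'\ge t$, and by evenness $s'$ lies between $0$ and $s$.

A nonzero maximizer has $(\alpha-s')^2\le s'^2-t'$, so $|\alpha|\le3\sqrt{|t|}$. The same bound at $(s,t)$ gives $g(s,t)\le C|t|^{1+\eta/2}$. Consequently
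$$0\le t'-t\le C\big(|t|^{1+\eta}+|t|^{\eta/2}v^-\big).\tag{9}$$
If $t'<0$ and $s'\ne0$, every maximizer has the sign of $s'$ and satisfies
$$(2+\eta)\alpha^2=2(1+\eta)\alpha s'+\eta|t'| .$$
With $\beta=\sqrt{\eta/(2+\eta)}$, it follows in this case that
$$|s|-|s'|\ge\beta\sqrt{|t'|}\,(t'-t).\tag{10}$$

*Parameters.* Fix $\varepsilon\le\beta/128$ so that $C\varepsilon^\eta\le\frac18$ for the constant in (9). Put $r_k^2=\kappa a_k\log k$. Since (2) fails,
$$m_kr_k^{2+2\eta}\le C\kappa^{1+\eta}a_k .$$
Take $\kappa$ small, then $\bar\sigma\le\min\{\frac14,\varepsilon\sqrt\kappa\}$, and finally $k_0$ large. Start from
$$y^1_{k_0}=\big(0,-r_{k_0}^2,g(0,-r_{k_0}^2)\big),\qquad y^2_{k_0}=(0,-r_{k_0}^2,0).$$
Write $z_k=(s_k,t_k,v_k)$, and note that $v_k\ge0$ always.

Lemma 3 gives $\delta_{k+1}^2+c_0\delta_{k+1}^{2+\eta}\le(\delta_k+Ca_k)^2$. For any fixed $\varepsilon'>0$ and large $k$, the inequality $\delta_{k+1}>\varepsilon'$ therefore forces $\delta_k^2-\delta_{k+1}^2$ to exceed a positive constant. Hence $\delta_k\to0$, and $\delta_k\le\varepsilon/2$ for all $k\ge k_0$. Whenever $t_k<0$, both $|t_k|$ and $v_k$ are at most $\delta_k$.

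*Claim :* If $|s_k|\le r_k/2$ and $t_k\le-r_k^2$, then $t$ and $t'$ lie in $[-\varepsilon,-r_k^2]$ in every round of step $k$. In particular $t_{k+1}\le-r_{k+1}^2$.

After the slow step, $|s|\le r_k$ and $-\varepsilon\le t\le-r_k^2-\frac34a_k$. The rounds do not increase $|s|$ or $|z|$, and do not decrease $t$. Also $v^-\le a_k$ in the first round and $v^-=0$ afterwards. By (9), a round starting with $t\le-2r_k^2$ has $t'-t\le|t|/4$, so
$$t'\le-\tfrac32r_k^2\le-r_k^2-\tfrac34a_k .$$
Over the rounds starting in $(-2r_k^2,-r_k^2]$, the increments $t'-t$ sum to at most $C(m_kr_k^{2+2\eta}+r_k^\eta a_k)\le a_k/2$. This proves the claim.

*Confinement.* Let $\xi^s$ be the first coordinate of $\xi$. Apply Lemma 7 to both sequences $\pm a_k\xi^s_{k+1}/r_k$, with $\vartheta_k=\bar\sigma^2/(\kappa\log k)$. Both conclusions hold with probability at least $1-2\sum_{i\ge k_0}i^{-2}\ge1-4/k_0$. We show that on this event $p_k:=|s_k|/r_k\le8\varepsilon$ for all $k$.

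Otherwise, let $j$ be the first violation, and let $i<j$ be the last time with $p_i\le2\varepsilon$. The claim applies at every step before $j$. Since $a_k=o(r_k)$, we have $p_{i+1}\le3\varepsilon$, and $s_k$ has constant sign for $i<k\le j$.

Fix $i<k<j$. Throughout the rounds of step $k$ we have $|s|\ge|s_{k+1}|>\varepsilon r_k$. No such round increases $|s|/r_k+\beta t$. This follows from (10) if $s'\neq0$, and from $t'-t\le\varepsilon$ if $s'=0$. Using $r_k/r_{k+1}=1+o(a_k)$, we obtain
$$\begin{aligned}(p_{k+1}+\beta t_{k+1})-(p_k+\beta t_k)&\le a_k\big(4p_k-\tfrac34\beta+o(1)\big)\pm a_k\xi^s_{k+1}/r_k\\&\le-\varepsilon a_k\pm a_k\xi^s_{k+1}/r_k ,\end{aligned}$$
where the sign is that of $s_k$. Summing gives $p_j+\beta t_j\le4\varepsilon$. Hence $p_j\le5\varepsilon$, a contradiction.

Thus $s_k\to0$ and $t_k<0$ for all $k$. Together with $\delta_k\to0$, this gives $y_k\to0$. ∎

### B. A trap that survives perturbation

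The preceding set $\mathcal X_1$ has a crease placed exactly at the equilibrium. We now place creases at all dyadic scales, so that almost every nearby equilibrium meets them.

Fix $\theta\in(\frac12,1)$. The resulting sets are also regular with every smaller exponent. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[4,\infty)$. The functions $v\chi(4^jv)$ have first derivatives $O(1)$ and second derivatives $O(1/v)$, uniformly in $j$. For a small $\bar v\in(0,1)$, all the functions $v^\theta+v\chi(4^jv)$ are therefore concave on $[0,\bar v]$. Hence
$$\begin{aligned}\varphi(s,v)&=\sup_{j\ge0}\ \sup_{\alpha\in2^{-j}\mathbb Z}\big\{2\alpha s-\alpha^2-v^\theta-v\chi(4^jv)\big\}\\&=s^2-v^\theta-\inf_{j\ge0}\big\{\operatorname{dist}(s,2^{-j}\mathbb Z)^2+v\chi(4^jv)\big\}\end{aligned}\tag{11}$$
is convex and continuous on $\mathbb R\times[0,\bar v]$. The infimum lies in $[0,v]$. With coordinates $(s,t,v,p)$, put
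$$\mathcal X_1=\{0\le v\le\bar v,\ t\ge\varphi(s,v)\}\cap[-1,1]^4,\qquad\mathcal X_2=\{v=0\}\cap[-1,1]^4,$$
$$H_w(s,t,v,p)=\big(4(s-p),\,-1,\,0,\,s-p\big)+w,\qquad w\in\mathbb R^4 .$$

**Theorem 9.** *These sets are $\theta$-regular, and for small $w$ the drift $H_w$ has a hyperbolic unstable equilibrium $x_w^*$. Let $a_k$ be as in Assumption 2, let $m_k=1$, and let the $M_k^i$ be independent standard Gaussian vectors. For almost every small $w$, we have $\mathbb P(y_k\to x_w^*)>0$ for every $k_0$ and every initial condition.*

*Proof.* *Geometry.* Here $\mathcal X=\{t\ge s^2,\ v=0\}\cap[-1,1]^4$. If a point is within $\epsilon$ of both sets, its projection onto $\mathcal X_1$ has $v\le2\epsilon$ and $s^2-t\le2v^\theta$. This proves regularity.

Put $\mu=1-w_2$ and $\alpha^*=(w_1-4w_4)/(2\mu)$. Then
$$H_w=\nu+(s-p+w_4)(4,0,0,1),\qquad\nu=(2\mu\alpha^*,-\mu,w_3,0),$$
and $x_w^*=(\alpha^*,\alpha^{*2},0,\alpha^*+w_4)$ is an equilibrium. At $w=0$, $L$ is the $(s,p)$-plane and
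$$B=\begin{pmatrix}2&-4\\1&-1\end{pmatrix},$$
with eigenvalues $(1\pm i\sqrt7)/2$. Since $P$ is smooth near $(0,-1,0,0)$, hyperbolic instability persists for small $w$.

By the Borel–Cantelli lemma, almost every small $w$ satisfies
$$\operatorname{dist}(\alpha^*,2^{-j}\mathbb Z)\ge2^{-j}/j^2\qquad\text{for all large }j.\tag{12}$$
Fix such a $w$.

*The crease.* Define the convex function $\phi(v)=\min_s\{\varphi(s,v)-2\alpha^*s\}$. For $4^{-j}\le v\le4^{1-j}$, only the indices $j-1$ and $j$ matter in (11). Thus $\varphi(\cdot,v)$ is piecewise linear with slopes in $2\cdot2^{-j}\mathbb Z$. For small $v>0$, the minimizer $s(v)$ is unique and, by (12),
$$\varphi(s,v)-2\alpha^*s-\phi(v)\ge\frac{c\sqrt v}{\log^2(1/v)}\,|s-s(v)|.\tag{13}$$

Let $\alpha_1$ be the odd multiple of $2^{-j}$ adjacent to $\alpha^*$. Intersecting the two linear pieces whose slopes bracket $2\alpha^*$ gives
$$s(v)=\alpha_1+\operatorname{sgn}(\alpha^*-\alpha_1)\,2^{j-1}\big(4^{-j}-v\chi(4^jv)\big)^+ .$$
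Also $\phi$ has local Lipschitz constant $O(v^{\theta-1})$. Hence the curve
$$x(v)=\big(s(v),\ \phi(v)+2\alpha^*s(v),\ v\big)$$
has local Lipschitz constant $O(v^{-1/2})$. It tends to $(\alpha^*,\alpha^{*2},0)$ as $v\downarrow0$.

*A moving well.* We omit the coordinate $p$ in this step. For $x=(s,t,v)\in\mathcal X_1$, let
$$\begin{aligned}E_k(x)&=\frac{v^2}{8a_k}+\mu(t-2\alpha^*s)-\frac{w_3v}2\\&=\mu\big[t-\varphi(s,v)\big]+\mu\big[\varphi(s,v)-2\alpha^*s-\phi(v)\big]+\Big[\frac{v^2}{8a_k}+\mu\phi(v)-\frac{w_3v}2\Big].\end{aligned}$$
The first two brackets are nonnegative. Let $v_k^\circ$ minimize the third on $[0,\bar v]$, and put $x_k^\circ=x(v_k^\circ)=(s_k^\circ,t_k^\circ,v_k^\circ)$.

After adding $\mu\alpha^{*2}$, the third bracket lies between $v^2/(8a_k)-3v^\theta$ and $v^2/(8a_k)-v^\theta/2$. It follows that $v_k^\circ\asymp a_k^{1/(2-\theta)}$. By strong convexity, the bracket exceeds its minimum by at least $(v-v_k^\circ)^2/(8a_k)$. Adding this inequality for $k$ at $v^\circ_{k+1}$ to the one for $k+1$ at $v^\circ_k$ gives $|v_{k+1}^\circ-v_k^\circ|\le Cv_k^\circ/k$.

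Set $R_k=a_k^{1/(4-2\theta)}/\log^3k$. Then $R_k^2/a_k$ grows at least like a positive power of $k$, and
$$v_k^\circ=o(R_k),\qquad|x_{k+1}^\circ-x_k^\circ|\le C\sqrt{v_k^\circ}/k=o(a_kR_k).\tag{14}$$

We claim that, for large $k$,
$$E_k(x)-E_k(x_k^\circ)\ge18|x-x_k^\circ|^2\qquad\text{if }x\in\mathcal X_1,\ |x-x_k^\circ|\le2R_k.\tag{15}$$
If $v\notin[v_k^\circ/2,2v_k^\circ]$, the left side is at least $(v_k^\circ)^2/(32a_k)$, which exceeds $72R_k^2$. Otherwise, (13) and the Lipschitz bound for $x(\cdot)$ bound the left side below by
$$\frac{c\sqrt{v_k^\circ}}{\log^2k}\,|x-x(v)|+\frac{cv_k^\circ}{a_k}\,|x(v)-x_k^\circ|^2 .$$
One of these two distances is at least $|x-x_k^\circ|/2$. The first coefficient divided by $R_k$ tends to infinity, as does the second coefficient. This proves (15).

Let $\Psi=\frac14\sum_{i=1}^2\operatorname{dist}(\cdot,\mathcal X_i)^2$ and $\Psi_k(z)=\Psi(z)-a_k\nu\cdot z$. Put $z_k^\circ=(s_k^\circ,t_k^\circ,v_k^\circ/2)$. Given $z$ with $|z-z_k^\circ|\le R_k$, write $x=P^1z=(s,t,v)$ and $x^\flat=(s,t,v/2)$. Then $|x-x_k^\circ|\le2R_k$, and completing the square gives $\Psi(z)\ge\frac14|z-x^\flat|^2+v^2/8$. Therefore
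$$\Psi_k(z)\ge a_kE_k(x)+\tfrac18|z-x^\flat|^2-Ca_k^2,\qquad\Psi_k(z_k^\circ)\le a_kE_k(x_k^\circ).$$
With (15), this yields
$$\Psi_k(z)-\Psi_k(z_k^\circ)\ge9a_k|z-z_k^\circ|^2-Ca_k^2,\tag{16}$$
where the norm involves the first three coordinates only.

*Confinement.* Give $z_k^\circ$ the fourth coordinate $s_k^\circ+w_4$, so that $z_k^\circ\to x_w^*$. Write
$$u_{k+1}=z_k+a_k(H_w(z_k)+\xi_{k+1}),\qquad z_k=Su_k,\qquad Z_k=|u_k-z_k^\circ|^2/R_k^2 .$$
Suppose $Z_k\le\frac14$. Since $S$ is nonexpansive and $|Sz_k^\circ-z_k^\circ|\le v_k^\circ/2$, we have $|z_k-z_k^\circ|\le R_k$.

The map $S=I-\nabla\Psi$ is a unit gradient step for a convex function with $1$-Lipschitz gradient. Hence
$$|z_k-z_k^\circ|^2\le|u_k-z_k^\circ|^2-2\big(\Psi(z_k)-\Psi(z_k^\circ)\big).$$
If $\tilde s,\tilde p$ are the first and fourth coordinates of $z_k-z_k^\circ$, then
$$(H_w(z_k)-\nu)\cdot(z_k-z_k^\circ)=(\tilde s-\tilde p)(4\tilde s+\tilde p)\le\tfrac{17}2\tilde s^2-\tfrac12\tilde p^2 .$$
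Combining these with (16) gives
$$|u_{k+1}-z_k^\circ|^2\le|u_k-z_k^\circ|^2-a_k|z_k-z_k^\circ|^2+2a_k\xi_{k+1}\cdot(z_k-z_k^\circ)+Ca_k^2(1+|\xi_{k+1}|^2).$$
If also $|\xi_{k+1}|\le\log k$, then $|u_{k+1}-z_k|=o(R_k)$. Using (14) and $R_{k+1}/R_k=1-o(a_k)$, we get
$$Z_{k+1}\le Z_k-\tfrac12a_kZ_{k+1}+\zeta_{k+1}+o(a_k),\tag{17}$$
where the $o(a_k)$ is deterministic and
$$\zeta_{k+1}=2a_kR_k^{-2}\,\xi_{k+1}\cdot(z_k-z_k^\circ)\,\mathbf 1_{\{Z_k\le1/4\}} .$$

Apply Lemma 7 with $\varepsilon=1/100$ and $\vartheta_k=2a_k/R_k^2$. For large $n$, with conditional probability at least $\frac12$, its conclusion holds and $|\xi_{k+1}|\le\log k$ for all $k\ge n$.

On this event, $Z_n\le\frac1{16}$ implies $Z_k\le\frac14$ for all $k\ge n$. Indeed, let $j$ be the first violation and $i<j$ the last time with $Z_i\le\frac1{16}$. Summing (17) from $i$ to $j-1$ gives $Z_j\le\frac1{16}+\varepsilon$, a contradiction.

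Finally, $u_n$ is conditionally a nondegenerate Gaussian vector, so $\mathbb P(Z_n\le\frac1{16})>0$. With positive probability, therefore, $u_k\to x_w^*$ and $y_k^i=P^iu_k\to x_w^*$. ∎

## Appendix

**Second-order expansions.** The facts in this paragraph are standard in variational analysis [19, Chapters 12–13], and we include their short proofs. Let $P$ and $H\circ P$ be differentiable at a point. Translate so that its projection is $0$, and call the point $\nu$. Define
$$q_r(u)=\begin{cases}-\nu\cdot u/r,&ru\in\mathcal X,\\+\infty,&\text{otherwise},\end{cases}\qquad F_r(p)=\min_u\big\{q_r(u)+\tfrac12|u-p|^2\big\}.$$
The minimizer is $u_r(p)=P(\nu+rp)/r$, which tends to $Jp$ locally uniformly as $r\downarrow0$. Thus $\nabla F_r(p)=p-u_r(p)\to(I-J)p$. A locally uniform limit of gradients is a gradient, so $J$ is symmetric. Since $F_r(0)=0$, we get $F_r(p)\to\frac12p\cdot(I-J)p$. Monotonicity and nonexpansiveness of $P$ give $0\le J\le I$.

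On $L$, put $\Omega=J^{-1}-I$ and $\mathcal A=(H\circ P)'(\nu)J^{-1}$, so that $B=\Pi_L\mathcal A-\Omega$. Let $q(u)=\frac12u\cdot\Omega u$ on $L$, and $q=+\infty$ elsewhere. As $r\downarrow0$, also along sequences:

(A1) If $u_r\to u$, then $\liminf q_r(u_r)\ge q(u)$.

(A2) For $u\in L$, there are $u_r\to u$ with $q_r(u_r)\to q(u)$.

(A3) If $u_r\to u\in L$, then $(H(ru_r)-H(0))/r\to\mathcal Au$.

For (A1), use $q_r(u_r)\ge F_r(p)-\frac12|u_r-p|^2$. The right side tends to $p\cdot u-\frac12p\cdot Jp-\frac12|u|^2$, whose supremum over $p$ is $q(u)$. For (A2), take $u_r=u_r(p)$ with $p=J^{-1}u$, for which equality holds. For (A3), use $ru_r=P(\nu+rJ^{-1}u)+o(r)$ and the Lipschitz property of $H$.

**Proof of Lemma 5.** Take Lyapunov quadratic forms for $B$ on its stable subspace and for $-B$ on its unstable subspace, and subtract the second from the first. After scaling, this gives a symmetric $\Gamma$ on $L$ with
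$$Bu\cdot\Gamma u\le-|u|^2\quad(u\in L),\qquad \bar u\cdot\Gamma\bar u<0\ \text{ for some }\bar u\in L,\ |\bar u|=\tfrac12 .$$
Let $\Sigma=\Gamma-\Omega$ on $L$ and $\Sigma=0$ on $L^\perp$. For small $\lambda$, strong convexity and $-\nu\cdot w\ge0$ on $\mathcal X$ give (i). Applying (A2) to $\bar u$ gives $U(ru_r)/r^2\to\frac12\bar u\cdot\Gamma\bar u$, which proves (iii).

For (ii), take nonzero $x_j\in\mathcal X$ with $r_j=|x_j|\to0$. Pass to a subsequence along which $u_j=x_j/r_j\to u$ and $\omega_j=\pi(x_j)/r_j\to\omega$. The point $\omega_j$ minimizes
$$w\mapsto q_{r_j}(w)+\tfrac12w\cdot\Sigma w+|u_j-w|^2/(2\lambda).$$
By (A1) and (A2), $\omega$ minimizes the limiting expression and the minimum values converge. In particular, $q_{r_j}(\omega_j)\to q(\omega)<\infty$. Now
$$\frac{H(x_j)\cdot(x_j-\pi(x_j))}{r_j^2}=q_{r_j}(\omega_j)-q_{r_j}(u_j)+\frac{H(x_j)-\nu}{r_j}\cdot(u_j-\omega_j).$$
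If $u\notin L$, this tends to $-\infty$. If $u\in L$, then $u-\omega=\lambda\Gamma\omega$, and the upper limit is at most
$$q(\omega)-q(u)+\mathcal Au\cdot(u-\omega)=Bu\cdot(u-\omega)+q(u-\omega)\le-\lambda+O(\lambda^2).$$
The error is uniform over unit vectors $u$. Fixing $\lambda$ small proves (ii). ∎

**Proof of Corollary 6.** The genericity argument combines a Lipschitz parametrization with Sard's theorem, in the spirit of [8].

At a point where $B$ exists, $|(H\circ P)'p|\le C|Jp|$. Thus $\Phi'=-I$ on $L^\perp$, and $\Phi'$ is invertible exactly when $B$ is. The solutions of $\Phi(z)=-v$ form a compact set, which is finite if $\Phi'$ is invertible at each of them.

(i) By Rademacher's theorem, $B(z)$ exists for almost every $z$. The perturbation replaces it by $B(z)+\mu I$, which is hyperbolic for all but finitely many $\mu$. The exceptional pairs $(z,\mu)$ form a null set. So does their image under the locally Lipschitz map $(z,\mu)\mapsto(-\Phi(z)-\mu Pz,\mu)$.

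(ii) By Rademacher's theorem and the area formula [9], for almost every $v$ there are finitely many equilibria, each with $B$ invertible. Fix such a $v$, let $f$ be the perturbed objective, and put $H=-\nabla f$. By (A3), $\Pi_L\mathcal A$ is a locally uniform limit of gradients on $L$. Hence $B$ is symmetric, and every equilibrium is hyperbolic.

Suppose the equilibrium $0$ is not unstable. Let $x_j=r_ju_j\in\mathcal X$ with $r_j\downarrow0$ and $u_j\to u$, $|u|=1$. Then
$$\frac{f(x_j)-f(0)}{r_j^2}=q_{r_j}(u_j)-\int_0^1\frac{H(sx_j)-\nu}{r_j}\cdot u_j\,ds .$$
The lower limit is $+\infty$ if $u\notin L$, and at least $-\frac12u\cdot Bu>0$ otherwise. So $0$ is a strict local minimizer. Since (2) holds, by Theorem 2 it remains only to prove convergence to an equilibrium.

Define $\pi$ and $W_k$ as before, now with $U=f$ and $\lambda$ small. The fixed points of $\pi$ are the equilibria. Its optimality condition gives $H(x)\cdot(x-\pi(x))\le-c|x-\pi(x)|^2$ on $\mathcal X$. Put $\Delta_k=|x_k-\pi(x_k)|^2+b_k$. Since $e_k=O(a_k)$, Lemma 4 gives
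$$\mathbb EW_{k+1}\le\mathbb EW_k-ca_k\mathbb E\Delta_k+Ca_k^2 .$$
Thus $\sum_ka_k\Delta_k<\infty$ almost surely.

The series $\sum a_k\xi_{k+1}$, $\sum a_k\xi_{k+1}\cdot x_k$ and $\sum a_k^2\|M_{k+1}\|^2$ also converge almost surely. Summing Lemma 4 with $w=x_k$ therefore gives, on the clock of Section 3,
$$\|y_j-x_k\|^2\le Cb_k+C(t_j-t_k)+o(1)\qquad(j\ge k\to\infty).$$
For each $\varepsilon>0$ and all large $j$, summability provides $k\le j$ with $t_{j+1}-t_k\le\varepsilon$ and $\Delta_k\le\varepsilon$. Hence every limit point of $y_j$ is an equilibrium, and $\|y_{j+1}-y_j\|\to0$. The limit set is connected and finite, so it is a single point. ∎

## References

[1] P. Bianchi, W. Hachem, S. Schechtman, Stochastic subgradient descent escapes active strict saddles on weakly convex functions, arXiv:2108.02072.

[2] P. Bianchi, J. Jakubowicz, Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization, arXiv:1107.2526.

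[3] J. M. Borwein, G. Li, L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM J. Optim.* 24 (2014).

[4] O. Brandière, M. Duflo, Les algorithmes stochastiques contournent-ils les pièges?, *Ann. Inst. H. Poincaré Probab. Statist.* 32 (1996).

[5] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press, 2008 (background on the o.d.e. method and traps).

[6] D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29 (2019).

[7] D. Davis, D. Drusvyatskiy, L. Jiang, Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization, arXiv:2108.11832.

[8] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016).

[9] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

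[10] L. G. Gubin, B. T. Polyak, E. V. Raik, The method of projections for finding the common point of convex sets, *USSR Comput. Math. Math. Phys.* 7 (1967).

[11] B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res.* 13 (1988).

[12] H. J. Kushner, G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, Springer, 2003 (background on projected SA).

[13] J. Li, Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, arXiv:2610.11298.

[14] S. Li, J. Hu, Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance, arXiv:2610.07777.

[15] A. Nedić, A. Ozdaglar, P. A. Parrilo, Constrained consensus and optimization in multi-agent networks, *IEEE Trans. Automat. Control* 55 (2010).

[16] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.* 18 (1990).

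[17] J. Qiu, B. Ma, A. Milzarek, J. Zhang, Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework, arXiv:2608.03001.

[18] O. Raimond, P. Tarrès, Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes, arXiv:2311.02978.

[19] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[20] S. M. Shah, V. S. Borkar, Distributed stochastic approximation with local projections, arXiv:1708.08246.

[21] B. Swenson, R. Murray, H. V. Poor, S. Kar, Distributed stochastic gradient descent: nonconvexity, nonsmoothness, and convergence to local minima, arXiv:2003.02818.
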